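\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newenvironment{proof}{\noindent\textit{Proof.}\ }{\hfill$\Box$\par\medskip}

\title{\Large\bf Every CONGEST Algorithm for HITS\\ Can Take Nearly Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{center}
\begin{minipage}[c]{0.91\textwidth}
\textbf{Abstract.} We prove that, in the CONGEST model of distributed computing, every randomized algorithm that finds the top HITS authority of an unweighted graph with at most $N$ nodes and degree at most $g$ needs $Ng/\log^{O(1)}N$ rounds in the worst case, for any $g$ between a large constant and $N$. Gathering the whole graph at one node is thus optimal up to a polylogarithmic factor. The bound holds on connected undirected graphs. On directed graphs it holds even if the diameter is logarithmic and any node of nonzero limit score is an acceptable answer. For $h$ of the top $k$ nodes of a directed graph, with $h\geq 16k^2/N$, the bound becomes $n\min(n,g)/\log^{O(1)}N$, where $n=N\frac{h}{k}$.
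\end{minipage}
\end{center}

\section{\large HITS}
\label{sec:hits}

The HITS algorithm of Kleinberg~\cite{K99} is one of the basic methods of link analysis. It gives each node of a directed graph an \emph{authority} score and a \emph{hub} score, so that good hubs point to good authorities. If $A$ is the adjacency matrix of the graph, the two score vectors evolve as
\begin{equation}
\mathbf h^{(0)}=\mathbf 1,\qquad
\mathbf a^{(t)}=A^T\mathbf h^{(t-1)},\qquad
\mathbf h^{(t)}=A\,\mathbf a^{(t)},\qquad t=1,2,\dots
\label{eq:hits}
\end{equation}
Since $A^TA$ is positive semidefinite, on any graph with at least one link $\mathbf a^{(t)}/\|\mathbf a^{(t)}\|_2$ tends to a limit $\mathbf a$. We call its entries the \emph{limit scores}, and the order they induce the \emph{HITS ranking}. On a connected, non-bipartite undirected graph, $\mathbf a$ is the Perron vector of $A$, and the HITS ranking is the ranking by eigenvector centrality.

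Iteration~(\ref{eq:hits}) is a message passing procedure: each node repeatedly adds up numbers received from its neighbours. No node needs to see the whole graph, which makes the method attractive when the graph is large or has no central owner.

\section{\large A Slow Iteration vs.\ a Hard Ranking}
\label{sec:model}

Peserico and Pretto~\cite{PP08} showed that~(\ref{eq:hits}) may need $h^{\Omega(Nh/k)}$ iterations to identify $h$ of the top $k$ nodes of an $N$ node graph, and that repeated squaring still leaves a substantial cost. They later added upper bounds~\cite{PP12}. These results concern one iteration scheme. They leave open whether the fault lies with the scheme or with the ranking it computes. Nodes might use Krylov acceleration, random walks or sketches instead, and reach the same ranking much sooner.

We study all such schemes at once in the CONGEST model~\cite{Peleg}. Every node of a weakly connected graph with at most $N$ nodes is a processor with a unique identifier of $O(\log N)$ bits. It knows the parameters of the problem, its own links and the identifiers of its neighbours. In each synchronous round, $O(\log N)$ bits can cross each link in each direction. Local computation is free, and the nodes share unlimited random bits. Degrees and diameters ignore the direction of links, and $\log$ is to base $2$.

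\begin{definition}
\label{def:rank}
Let $\mathrm{Top}_k$ be the set of nodes whose limit score is exceeded by that of fewer than $k$ nodes. Consider an algorithm in which, after $T$ rounds, each node decides whether to select itself. The algorithm \emph{finds $h$ of the top $k$ nodes in $T$ rounds} if, with probability at least $2/3$, at most $k$ nodes are selected and at least $h$ of them are in $\mathrm{Top}_k$.
\end{definition}

If all degrees are at most $g$, then $O(Ng)$ rounds suffice: one node collects all links along a spanning tree and announces the answer. We prove that, for $h=\Omega(k)$ and $h\geq 16k^2/N$, nothing is faster in the worst case by more than a polylogarithmic factor. By contrast, PageRank scores with a constant reset probability can be approximated in polylogarithmically many rounds~\cite{DMPU}.

To our knowledge this is the first superlinear round lower bound for HITS or for eigenvector centrality. Distributed spectral algorithms such as~\cite{KM,MdV} either depend on an eigenvalue gap or approximate eigenvalues rather than ranks. The closest lower bound is due to Sami and Twigg~\cite{ST}. They reduce the comparison of two numbers of $O(N\log N)$ bits to finding the top state of a distributed Markov chain; with randomness, however, such a comparison takes only logarithmically many bits. Nearly quadratic CONGEST bounds were first proved by Censor-Hillel, Khoury and Paz~\cite{CKP}, for NP-hard problems and for two detection problems in P (see also~\cite{FGKO}). We use the same standard two-party simulation. The difficulty here is that one side of a small cut influences the scores on the other only through a few real numbers. We must therefore control nearly $N^2$ binary digits of those numbers using $N$ nodes and no weights.

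\section{\large Every CONGEST Algorithm for HITS Can Be Slow}
\label{sec:theorem}

Informally, we prove that the number of bits that must cross a bottleneck of constantly many links can be almost as large as the number of links in the whole graph. The rest of this section proves the following two theorems, in which $C$ and $d_0$ are sufficiently large absolute constants.

\begin{theorem}
\label{thm:directed}
Let $N,g,h,k$ be positive integers with $16k^2/N\leq h\leq k$. Let $n=N\frac hk$, and assume $d=\min(n,g)\geq d_0$. Suppose an algorithm finds $h$ of the top $k$ nodes in $T$ rounds on every weakly connected directed graph with at most $N$ nodes, degree at most $g$ and diameter at most $C\log N$. Then
\[
T\geq\frac{nd}{(\log d)^C\log N}.
\]
This remains true if all nodes of positive limit score are added to $\mathrm{Top}_k$.
\end{theorem}

\begin{theorem}
\label{thm:undirected}
Let $d_0\leq g\leq N$. Suppose an algorithm finds the top node ($h=k=1$) in $T$ rounds on every connected, non-bipartite undirected graph with at most $N$ nodes and degree at most $g$. Then
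\[
T\geq\frac{Ng}{(\log g)^C\log N}.
\]
\end{theorem}

The restriction on $h$ in Theorem~\ref{thm:directed} is natural, since $k$ random nodes out of $N$ already include $k^2/N$ of the top $k$ on average.

Our graphs are made of \emph{units}. A unit is a path $v_1v_2v_3v_4$ with a subgraph, called a \emph{plug}, hanging from each of its nodes. Each plug stores one real number. The spectral radius of the unit exceeds a fixed number $\lambda$ exactly when a point stored at $v_2,v_4$ lies on one side of a hyperbola stored at $v_1,v_3$.

Most of the work goes into building plugs. Lemmas~\ref{lem:count} and~\ref{lem:blocks} show that small graphs store very many different numbers, although we cannot tell which. Lemma~\ref{lem:chain} scales these numbers down by prescribed factors. Lemmas~\ref{lem:moves} and~\ref{lem:dial} show that sums of a few scaled copies approximate every point of an interval. Up to this point edges carry signs, which Lemma~\ref{lem:plug} removes. Lemma~\ref{lem:hyperbola} shows that locating the point with respect to the hyperbola takes much communication. We then prove the theorems by hiding one winning unit among several losing ones.

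Fix a number $\lambda\in\pi+\mathbb Z$, larger than a suitable absolute constant, and let $L=\lceil\log\lambda\rceil$. The notation $\tilde O$ hides factors $L^{O(1)}$. All implied constants are absolute.

A \emph{gadget} is a simple undirected graph with a distinguished root and a sign $\pm1$ on each edge. We write it as $(M,b)$, where $M$ is the signed adjacency matrix of the non-root nodes and the vector $b$ lists their signed edges to the root. We require $\lambda I-M$ to be positive definite, and define the \emph{value} of the gadget as
\[
b^T(\lambda I-M)^{-1}b .
\]
Identifying the roots of several gadgets adds their values.

A gadget is \emph{light} if its root has degree at most $\lambda/8$ and its other nodes have degree at most $\lambda/4$. Then $\|M\|_2\leq\lambda/4$, and the value lies in $[0,1/6]$. A \emph{dial} is a set of light gadgets that differ only in their signs. A \emph{plug} is a connected gadget, with all signs positive, such that the entries of $(\lambda I-M)^{-1}b$ are at most $1$. These entries are positive, by connectivity and the expansion $(\lambda I-M)^{-1}=\sum_t M^t/\lambda^{t+1}$. The same expansion shows that a connected light gadget with positive signs is a plug.

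Our first lemma also follows, with a better exponent, from a recent theorem of Xiang~\cite{X} combined with~\cite{OT}. We give a short direct proof. It uses walk lattices as in Wang and Xu~\cite{WX}, and keeps track of a short list of dangerous primes as in Nguyen and Wood~\cite{NgW}.

\begin{lemma}
\label{lem:count}
For every large $m$ there is $b\in\{0,\pm1\}^m$ for which there are $2^{\Omega(m^2/\log^2m)}$ distinct sequences $(b^TA^jb)_{j\geq0}$, as $A$ ranges over the adjacency matrices of undirected graphs on $m$ nodes.
\end{lemma}

\begin{proof}
Let $r=\lceil5\log m\rceil$, so that $(m+m^4)2^{-r}\leq1/2$. A \emph{point} is an element $\theta$ of a field $F$, where $F$ is $\mathbb C$ or the algebraic closure of some $\mathbb F_p$. For an adjacency matrix $A$ of order $t\leq m$, let $\nu(\theta)$ be the nullity of $\theta I-A$ over $F$. A $0/1$ matrix $B$ with $t$ rows \emph{spans at} $\theta$ if $[\theta I-A\mid B]$ has rank $t$. The matrix
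\[
W=[B\mid AB\mid\dots\mid A^{t-1}B]
\]
has rank $t$ over $F$ if and only if $B$ spans at all $\theta\in F$. Indeed, its left kernel is invariant under $A$, so it is nonzero exactly when some left eigenvector of $A$ annihilates $B$.

A subspace of $F^t$ of codimension $j$ projects injectively onto some $t-j$ coordinates. It therefore contains a uniformly random $0/1$ vector with probability at most $2^{-j}$~\cite{Odl}. If $j$ is the codimension of the column space of a matrix, appending a random column thus at least halves the expectation of $2^j-1$. Hence
\begin{equation}
\Pr[\,s\text{ random columns do not span at }\theta\,]\leq2^{\nu(\theta)-s}.
\label{eq:span}
\end{equation}

Call $A$ \emph{tame} if $\nu\leq r$ at all complex points and $\nu\leq2r+1$ at all other points. Let $A$ be tame. By~(\ref{eq:span}), a random matrix $B_1$ with $2r$ columns spans at all complex points with probability at least $1-m2^{-r}$. If it does, the corresponding $W$ has a nonzero minor of order $t$, of absolute value at most $m^{m^2}$. This minor has at most $m^3$ prime divisors, and $A$ has at most $m$ eigenvalues in each characteristic. So $B_1$ spans at all but at most $m^4$ points. In particular, at most $m^4$ points have $\nu=2r+1$.

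Now add to a tame graph of order $t<m$ a node with a random neighbourhood vector $v$. Each $\nu(\theta)$ grows by at most one, and can grow only if $v$ is in the column space of $\theta I-A$. Tameness can be lost only at the at most $m$ complex points with $\nu=r$, or the at most $m^4$ points with $\nu=2r+1$. It is therefore lost with probability at most $(m+m^4)2^{-r}\leq1/2$. By induction, at least $2^{\binom m2-m}$ matrices of order $m$ are tame.

For such a matrix, choose $B=[B_1\mid B_2]$ at random, where $B_2$ has $3r+1$ columns. Applying~(\ref{eq:span}) to $B_2$ at the points missed by $B_1$, we see that $B$ spans at every point with probability at least $1/2$. Fix a $B$ that does so for at least half of the tame matrices, and call these matrices \emph{good}. For a good matrix, $W$ has full rank modulo every prime, so its columns generate the group $\mathbb Z^m$.

Suppose $A$ and $A'$ are good and $B^TA^jB=B^TA'^jB$ for all $j$. Sending each column of each $A^jB$ to the same column of $A'^jB$ preserves inner products. It thus defines an orthogonal matrix $Q$ with $QA=A'Q$ and $Q\mathbb Z^m=\mathbb Z^m$. Such a $Q$ is one of the $2^mm!$ signed permutation matrices. Hence there are $2^{\Omega(m^2)}$ distinct sequences $(B^TA^jB)_j$. By polarization, each of them is determined by the $O(r^2)$ sequences $(b^TA^jb)_j$ in which $b$ is a column of $B$ or a difference of two columns. One of these vectors $b$ satisfies the lemma.
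\end{proof}

Call $m$ a \emph{size} if it is a power of two with $L^2\leq m\leq\lambda/32$. Let $m_0$ and $m_1$ be the smallest and the largest size, and let $K_m=m^2L^3$. A set of reals is \emph{$\eta$-separated} if any two of its elements differ by at least $\eta$.

We chose $\lambda\in\pi+\mathbb Z$ in order to use the following result of Nesterenko and Waldschmidt~\cite[Theorem 2]{NW}. If $P\in\mathbb Z[X]$ is nonzero and has degree at most $D$, and its length (the sum of the absolute values of its coefficients) is at most $H$, with $H\geq3$, then
\begin{equation}
|P(\pi)|\geq\exp\big(-2\cdot10^6\,D(\ln H+D\ln D)(1+\ln D)\big).
\label{eq:pi}
\end{equation}

\begin{lemma}
\label{lem:blocks}
For every size $m$ there is a dial $\mathcal B_m$ with $2m$ non-root nodes whose set of values $S_m$ is $2^{-K_m}$-separated and has at least $2^{m^2/L^3}$ elements.
\end{lemma}

\begin{proof}
Take $b$ from Lemma~\ref{lem:count}. For a graph with adjacency matrix $A$, let $\bar A$ be the adjacency matrix of its complement, and consider the gadget
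\[
\left(A\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}
+\bar A\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix},\ \
b\otimes\begin{pmatrix}1\\-1\end{pmatrix}\right).
\]
It is light, and only its signs depend on $A$. Its value is $f_A(\lambda)$, where $f_A(x)=2b^T(xI-2A)^{-1}b$. Expanding in powers of $1/x$, we see from Lemma~\ref{lem:count} that there are at least $2^{m^2/L^3}$ distinct rational functions $f_A$.

Substitute $x=(\lambda-\pi)+X$. Every minor of $xI-2A$ becomes an integer polynomial in $X$ of length at most $(2\lambda)^m$. If $f_A\neq f_{A'}$, Cramer's rule gives
\[
f_A(\lambda)-f_{A'}(\lambda)=\frac{P(\pi)}{\det(\lambda I-2A)\det(\lambda I-2A')},
\]
where $P\neq0$ has degree at most $2m$ and length $\lambda^{O(m)}$. By~(\ref{eq:pi}) this difference has absolute value at least $2^{-O(m^2L^2)}\geq2^{-K_m}$.
\end{proof}

A \emph{stage} is a signed graph with two non-adjacent terminals, its root and its \emph{far end}. The terminals have degree at most $\lambda/8$, and the other nodes have degree at most $\lambda/4$. Let $M$ be the signed adjacency matrix of the other nodes, and let $b,b'$ list their edges to the root and to the far end. Put $R=(\lambda I-M)^{-1}$ and $\tau=b^TRb'$. We place a light gadget \emph{behind} the stage by identifying its root with the far end. The result is again light. If the gadget had value $s$, block elimination shows that the new value is
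\[
\phi(s)=b^TRb+\frac{\tau^2}{\lambda-b'^TRb'-s}.
\]
The numbers $b^TRb$, $b'^TRb'$ and $|\tau|$ lie in $[0,1/6]$. So $\phi$ maps $[0,1/2]$ into itself, and on that interval
\begin{equation}
\frac{\tau^2}{\lambda^2}\leq\phi'\leq\Big(1+\frac2\lambda\Big)\frac{\tau^2}{\lambda^2}.
\label{eq:stage}
\end{equation}
We call $\log(\lambda^2/\tau^2)$ the \emph{loss} of the stage. A \emph{chain} is a sequence of stages, each behind the previous one, and its map $\phi$ is the composition of theirs.

\begin{lemma}
\label{lem:chain}
For every $t\in[K_{m_0},8K_{m_1}]$ there is a chain $\mathcal C_t$, with $\tilde O(\lambda)$ nodes and root degree at most $2$, whose map satisfies $2^{-t}\leq\phi'\leq8\cdot2^{-t}$ on $[0,1/2]$.
\end{lemma}

\begin{proof}
For a size $m$, choose gadgets $(M_1,b_1),(M_2,b_2)\in\mathcal B_m$ whose values $s_1\neq s_2$ are as close as possible. Then $2^{-K_m}\leq|s_1-s_2|\leq2^{-m^2/L^3}$. The stage with $M=M_1\oplus M_2$, $b=(b_1,b_2)$ and $b'=(b_1,-b_2)$ has $\tau=s_1-s_2$. Its loss lies between $K_m/L^6$ and $3K_m$.

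Let $t'$ be the loss still missing, initially $t$. While $t'\geq6K_{m_0}$, add the above stage for the largest size $m$ with $6K_m\leq t'$. Since $t'<24K_m$, its loss lies between $t'/(24L^6)$ and $t'/2$. After $O(L^7)$ steps we have $K_{m_0}\leq t'<6K_{m_0}$.

A path of two positive edges is a stage of loss $4\log\lambda$. Two such paths in parallel form a stage of loss $4\log\lambda-2$. Put $\lceil t'/(4\log\lambda)\rceil$ single paths at the front of the chain; their number is $\tilde O(1)$ and at least $L^6/4$. Doubling at most $2L$ of them brings the total loss into $(t-2,t]$. The claim follows from~(\ref{eq:stage}), because $(1+2/\lambda)^{\tilde O(1)}\leq2$.
\end{proof}

We know nothing about $S_m$ besides its cardinality and separation. The next lemma extracts from these alone a sequence of adjustments of known magnitude. It resembles the extraction of regular subtrees in~\cite{PST}.

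For a finite $S\subset\mathbb R$, define recursively when a finite set $P$ of integers is \emph{available} at $s\in S$. The empty set always is. A set $P$ with least element $p$ is available at $s$ if $P\setminus\{p\}$ is available both at $s$ and at some $s'\in S$ with
\[
2^{-p}\leq s'-s<2^{1-p}.
\]
Starting at $s$ and going through $P$ in increasing order, one can then choose freely, for each $p$, between staying put and moving up by about $2^{-p}$.

\begin{lemma}
\label{lem:moves}
Let $K$ be a positive integer and let $S\subset[0,1)$ be nonempty and $2^{-K}$-separated. Then some $P\subseteq\{1,\dots,K\}$ with $|P|\geq(\ln|S|-1)/\ln(2K+2)$ is available at some point of $S$.
\end{lemma}

\begin{proof}
For $p=K,\dots,0$ we construct a nonempty $2^{-p}$-separated set $X_p\subseteq S$, and maintain a set $P\subseteq\{p+1,\dots,K\}$ available at all its points. Start with $X_K=S$ and $P=\emptyset$. Call a point of $X_p$ \emph{close} if the next larger point of $X_p$ exists and is at distance less than $2^{1-p}$.

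If fewer than $|X_p|/(K+1)$ points are close, delete them to obtain $X_{p-1}$. Otherwise let $X_{p-1}$ consist of the first, third, fifth, \dots\ close point, and add $p$ to $P$. Both operations preserve the stated properties. At the end $|X_0|=1$, and so
\[
1\geq|S|\Big(1-\frac1{K+1}\Big)^K(2K+2)^{-|P|}\geq\frac{|S|}{e}\,(2K+2)^{-|P|}.
\]
Taking logarithms gives the claim.
\end{proof}

Let $j_0=2K_{m_0}=\tilde O(1)$. A dial has \emph{precision} $\omega$ if it has a value $y_0$, its \emph{origin}, such that for every $y\in[y_0,y_0+2^{-j_0}]$ it has a value in $(y-2^{-\omega},y]$. Note that $[y_0,y_0+2^{-j_0}]\subset[0,1/2]$.

\begin{lemma}
\label{lem:dial}
For every integer $q\geq1$ there is a dial with $\tilde O(q\lambda)$ nodes and precision $q\lambda^2$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:moves} gives, for each size $m$, a set $P_m\subseteq\{1,\dots,K_m\}$ of cardinality $\Omega(m^2/L^4)=\Omega(K_m/L^7)$, available at some $s_m\in S_m$. Let $t$ be a uniformly random integer in $[K_m,8K_m]$. Each integer in $[2K_m,8K_m]$ belongs to $P_m+t$ with probability $|P_m|/(7K_m+1)=\Omega(L^{-7})$. There are $2^{O(L)}$ such integers, so some $O(L^8)$ translates $P_m+t$ cover them all. Since $K_{2m}=4K_m$, doing this for all sizes yields $\tilde O(1)$ pairs $(m,t)$ whose translates cover every integer from $j_0$ to $j_1=8K_{m_1}$.

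For each pair take $16$ copies of $\mathcal B_m$, each behind its own copy of $\mathcal C_t$, and identify the roots of all these chains. The signs of different copies of $\mathcal B_m$ are set independently. The root has degree $\tilde O(1)\leq\lambda/8-2$, so we obtain a dial $\mathcal D_1$ with $\tilde O(\lambda)$ nodes. Set each copy to its $s_m$, and let $y_0$ be the resulting value.

Given $y\in[y_0,y_0+2^{-j_0}]$, let $\eta$ denote $y$ minus the current value. We perform steps $j=j_0,\dots,j_1$, ensuring that $0\leq\eta<32\cdot2^{-j}$ before step $j$. At step $j$ at least $16$ copies have $j-t\in P_m$. By Lemma~\ref{lem:chain}, each of them can make a move that raises the value by an amount in $[2^{-j},16\cdot2^{-j})$. Let them move one at a time as long as $\eta\geq16\cdot2^{-j}$. At most $16$ moves are needed, and $\eta$ stays nonnegative. At every element of $P_m$ at which a copy does not move it stays put, so its later moves remain available. At the end $0\leq\eta<16\cdot2^{-j_1}$. Thus $\mathcal D_1$ has precision $\omega_1=j_1-4\geq\lambda^2$.

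Now suppose $\mathcal D_q$ has precision $\omega$ and origin $y_0'$. Let $t=\omega_1-j_0$ and let $\phi$ be the map of $\mathcal C_t$. Form $\mathcal D_{q+1}$ by placing $\mathcal D_q$ behind $\mathcal C_t$ and identifying the root with that of a new copy of $\mathcal D_1$. Its gadgets are light, and we take $y_0+\phi(y_0')$ as its origin. Given $y$ at most $2^{-j_0}$ above this origin, choose a value $s$ of $\mathcal D_1$ with
\[
0\leq y-\phi(y_0')-s<2^{-\omega_1}=2^{-t}2^{-j_0}.
\]
Since $\phi'\geq2^{-t}$, we have $y-s=\phi(y')$ for some $y'\in[y_0',y_0'+2^{-j_0}]$. Approximating $y'$ from below with $\mathcal D_q$ leaves an error less than $8\cdot2^{-t-\omega}$. Each level therefore adds $\tilde O(\lambda)$ nodes and increases the precision by $t-3\geq\lambda^2$.
\end{proof}

We remove the signs with a $2$-lift, as in~\cite{BL}. We then reach arbitrary targets with a greedy continued fraction, in the manner of Shearer~\cite{Sh}.

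\begin{lemma}
\label{lem:plug}
There is an absolute constant $c$ such that, for every integer $q\geq1$ and every $y\in[2,\lambda]$, some plug with at most $q\lambda L^c$ nodes and degree at most $\lambda L^c$ has value within $2^{-q\lambda^2}$ of $y$ and contains a triangle.
\end{lemma}

\begin{proof}
Let $(M,b)$ belong to the dial of Lemma~\ref{lem:dial}. Replace each non-root node $v$ by two nodes $(v,1)$ and $(v,-1)$. Join $(u,s)$ to $(v,s')$ if $ss'=M_{uv}$, and join the root to $(v,s)$ if $s=b_v$, always with a positive edge. The result is light. Its matrix acts as $|M|$ on vectors even in $s$ and as $M$ on vectors odd in $s$, where bars denote entrywise absolute values. Its root vector has entries $(|b_v|+sb_v)/2$. Its value is therefore
\[
\tfrac12\,|b|^T(\lambda I-|M|)^{-1}|b|+\tfrac12\,b^T(\lambda I-M)^{-1}b .
\]
The first term is the same throughout the dial. Deleting the components that miss the root does not change the value and leaves a plug. These plugs approximate to within $2^{-q\lambda^2}$ every point of an interval $[y_1,y_1+2^{-j_0-1}]$, with $0\leq y_1\leq1/6$.

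We claim that for every $x\in[1,\lambda]$ and integer $j\geq0$ there is a plug with $O((j+1)\lambda L)$ nodes and degree $O(\lambda L)$ that has value in $(x-2^{-j},x]$ and contains a triangle. The lemma follows by taking $x=y-y_1$ and $j=j_0+1$, and adding one of the plugs above.

A root joined to all nodes of an $i$-clique, with $1\leq i\leq\lambda-1$, is a plug of value $i/(\lambda-i+1)$. These values start at $1/\lambda$, grow by factors at most $3$, and end above $\lambda/4$. From any remainder in $[1/\lambda,\lambda]$ one of them removes at least a quarter without overshooting. Hence $O(L)$ cliques, chosen greedily, approximate any number in $[1/2,\lambda]$ from below with error less than $1/\lambda$. The first of them has $i\geq2$ and provides the triangle. This proves the claim for $j=0$.

To pass from $j$ to $j+1$, approximate $x-2/\lambda$ by cliques. The part of $x$ still missing lies in $[2/\lambda,3/\lambda)$, so it equals $1/(\lambda-x')$ for some $x'\in[\lambda/2,2\lambda/3)$. Take a plug of value $x''\in(x'-2^{-j},x']$ and join its root to ours by an edge. This gives a plug, and contributes $1/(\lambda-x'')$ to the value. The remaining error is nonnegative and at most $9\lambda^{-2}2^{-j}<2^{-j-1}$.
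\end{proof}

It remains to choose the numbers to be stored. Let $0<\delta\leq1/10$ and $\sigma\in\{1,-1\}$. Draw $\alpha$ uniformly from $[1/2,1]\times[5,6]$, draw $w$ independently and uniformly from $[3,4]$, and set
\begin{equation}
\beta=(\beta_1,\beta_2)=\Big(\alpha_1+\frac1w-\sigma\delta,\ \alpha_2-w\Big)\in[1/2,3/2]\times[1,3].
\label{eq:input}
\end{equation}
Alice receives $\alpha$ and Bob receives $\beta$. Their difference lies just off a hyperbola, on a side determined by $\sigma$. The next lemma is an analogue of the discrepancy bound for halfplanes of Hatami, Hosseini and Lovett~\cite{HHL}.

\begin{lemma}
\label{lem:hyperbola}
Suppose Alice and Bob, using shared randomness, exchange at most $s$ bits that are measurable functions of what they know, and Bob then accepts or rejects. The acceptance probabilities for $\sigma=1$ and for $\sigma=-1$ differ by $O(2^s\sqrt\delta)$.
\end{lemma}

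\begin{proof}
We may fix the random bits. The accepted inputs are then a disjoint union of $O(2^s)$ sets $X\times Y$, where $X,Y\subset\mathbb R^2$ are measurable and have area at most $2$. By Plancherel's theorem,
\[
\Pr[(\alpha,\beta)\in X\times Y]
=2\int_{\mathbb R^2}\overline{\widehat{1_X}(\xi)}\;\widehat{1_Y}(\xi)\;
e^{-2\pi i\sigma\delta\xi_1}J(\xi)\,d\xi,
\]
where $J(\xi)=\int_3^4e^{2\pi i(\xi_1/w-\xi_2w)}\,dw$. Van der Corput's lemma~\cite[Chapter VIII]{Stein} states that, if $f$ is real and smooth with $|f''|\geq\mu>0$ on an interval, the integral of $e^{if}$ over that interval is $O(\mu^{-1/2})$. Thus $J(\xi)=O(|\xi_1|^{-1/2})$. Changing $\sigma$ changes the exponential factor by $2|\sin(2\pi\delta\xi_1)|=O(\sqrt{\delta|\xi_1|})$ in absolute value. By the Cauchy--Schwarz inequality, the probability of $X\times Y$ changes by $O(\sqrt\delta)\,\|1_X\|_2\|1_Y\|_2=O(\sqrt\delta)$.
\end{proof}

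\medskip
\noindent We are now ready to prove both theorems. For Theorem~\ref{thm:undirected} put $h=k=1$, so that $n=N$ and $d=g$. Let $\lambda$ be the largest element of $\pi+\mathbb Z$ with $\lambda L^c\leq d/100$; it is large because $d\geq d_0$. Let $q=\lfloor n/(100\lambda L^c)\rfloor\geq1$, and set
\begin{equation}
K=q\lambda^2\geq\frac{n\lambda}{200L^c}=\Omega\Big(\frac{nd}{(\log d)^{2c}}\Big),
\qquad\varepsilon=2^{-K},\qquad\delta=\varepsilon^{1/4}.
\label{eq:K}
\end{equation}

Let $\kappa=0$ for Theorem~\ref{thm:directed} and $\kappa=1/2$ for Theorem~\ref{thm:undirected}. To build a unit of sign $\sigma$, draw $(\alpha,\beta)$ as in~(\ref{eq:input}) and put
\[
\gamma_1=1/\alpha_1,\qquad\gamma_2=\beta_1+\kappa,\qquad\gamma_3=\alpha_2,\qquad\gamma_4=1/\beta_2.
\]
Take a path $v_1v_2v_3v_4$ and make each $v_i$ the root of a plug whose value is within $\varepsilon$ of $\lambda-\gamma_i$. At $v_2$ the plug includes a pendant path of $k$ nodes, whose value is at most $1/6$, and Lemma~\ref{lem:plug} supplies the rest. At the other nodes we use Lemma~\ref{lem:plug} directly. We always take the first suitable plug in a fixed list, so the choice is measurable.

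The nodes $v_1,v_3$ with their plugs form the \emph{odd half} of the unit, which depends only on $\alpha$. The remaining \emph{even half} depends only on $\beta$. Three edges join the halves. Since $k\leq n/16$, a unit has between $k$ and $n/8$ nodes, and its degree is at most $d/100+3$.

We use $\ell=\lceil3k/h\rceil\leq4k/h$ independent units. For $1\leq i\leq\ell$, let $\mu_i$ be the distribution in which unit $i$ has sign $1$ and all others have sign $-1$. Let $\mu_0$ be the one in which all have sign $-1$. For each theorem we first assemble the units so that, under $\mu_i$, all acceptable nodes belong to unit $i$.

\medskip
\noindent\emph{The directed graph.} Let $A_U$ be the adjacency matrix of a unit, with $\kappa=0$. Eliminating the non-root nodes of the plugs from $\lambda I-A_U$ leaves a tridiagonal matrix of order $4$, with off-diagonal entries $-1$ and diagonal entries within $\varepsilon$ of $\gamma_1,\dots,\gamma_4$. Next eliminate $v_1$, $v_4$ and $v_3$. Up to $O(\varepsilon)$ the pivots are $\gamma_1\geq1$, $\gamma_4\geq1/3$ and $\gamma_3-1/\gamma_4=w\geq3$. The last pivot is
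\[
\beta_1-\alpha_1-\frac1w+O(\varepsilon)=-\sigma\delta+O(\varepsilon).
\]
So the spectral radius of the unit is below $\lambda$ if $\sigma=-1$, and above $\lambda$ if $\sigma=1$.

Let $H$ be the disjoint union of the units. Independently of the edges of $H$, arrange the nodes of each half in a balanced binary tree rooted at $v_1$ or $v_2$, and arrange these $2\ell$ roots in a further balanced binary tree. The directed graph $G$ has two nodes $v^-,v^+$ for each node $v$ of $H$. Its links are $u^-\to v^+$ and $v^-\to u^+$ for each edge $uv$ of $H$; $v^+\to v^-$ for each $v$; and $u^+\to v^-$ whenever $u$ is the parent of $v$ in a tree. Then $G$ is weakly connected, and has at most $2\ell n/8\leq N$ nodes, degree at most $g$ and diameter $O(\log N)$. At most nine links join the copies of any odd half to the rest of $G$.

On the nodes $v^+$, the unnormalized vector $\mathbf a^{(t)}$ equals $A_H^{2t-1}\mathbf 1$. On the nodes $v^-$ it is at most $10^t$, because they have indegree at most $2$ and the nodes $v^+$ have outdegree at most $5$. Under $\mu_i$, unit $i$ is connected and non-bipartite, and is the only unit with spectral radius above $\lambda$. So the nodes of positive limit score are exactly the nodes $v^+$ of unit $i$. There are at least $k$ of them, and hence they include all of $\mathrm{Top}_k$.

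\medskip
\noindent\emph{The undirected graph.} Here $\ell=3$ and $\kappa=1/2$. Join a new node $v_0$ to the node $v_2$ of each unit. Give $v_0$ a plug whose value is within $\varepsilon$ of $\lambda-\gamma_0$, where
\[
\gamma_0=\frac1{\kappa-\delta}+\frac2{\kappa+\delta}.
\]
The resulting graph $G$ is connected and non-bipartite, with at most $N$ nodes and degree at most $g$. Let $A$ be its adjacency matrix, and suppose it is drawn from $\mu_i$ with $i\geq1$.

Define a positive vector $z$ as follows. Put $z_{v_0}=1$ and, in a unit of sign $\sigma$,
\[
(z_{v_1},z_{v_2},z_{v_3},z_{v_4})=\frac1{\kappa-\sigma\delta}\Big(\alpha_1,\ 1,\ \frac1w,\ \frac{\beta_2}w\Big).
\]
On a plug $(M,b)$ rooted at $v$, let $z$ equal $z_v(\lambda I-M)^{-1}b$. Substitution, using~(\ref{eq:input}), gives $(A+D)z=\lambda z$. Here $D$ is diagonal and records the errors of the plugs, so $\|D\|_2\leq\varepsilon$. The node $v_2$ of unit $i$ has $z=1/(\kappa-\delta)$, which is the maximum of $z$. Every node outside unit $i$ has $z\leq1/(\kappa+\delta)$.

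Let $x$ be the unit Perron vector of $A$, with eigenvalue $\rho$, and let $\psi_v=x_v/z_v$. Since $z$ is positive, $\lambda$ is the largest eigenvalue of $A+D$, and so $|\rho-\lambda|\leq\varepsilon$. Summing over the edges of $G$,
\[
\sum_{uv}z_uz_v(\psi_u-\psi_v)^2=x^T(\lambda I-A-D)x\leq2\varepsilon .
\]
Entries of $z$ at adjacent nodes differ by a factor at most $\lambda+1$, so all entries lie in $[(\lambda+1)^{-N},3]$. It follows that $\max\psi-\min\psi\leq N(\lambda+1)^N\sqrt{2\varepsilon}$, whereas $\max\psi\geq1/(3\sqrt N)$. Hence
\[
\frac{\min\psi}{\max\psi}\geq1-5N^{3/2}(\lambda+1)^N\delta^2\geq1-\delta,
\]
where the last step uses $\log(1/\delta)\geq N\lambda/(800L^c)$, from~(\ref{eq:K}). Since $(1-\delta)/(\kappa-\delta)>1/(\kappa+\delta)$, the node $v_2$ of unit $i$ outranks every node outside that unit. So $\mathrm{Top}_1$ lies in unit $i$.

\medskip
\noindent\emph{The lower bound.} In either construction, reserve a fixed range of identifiers for each half, and give the nodes $v_j$ (or their copies) fixed identifiers. Run the algorithm for $T$ rounds. Let $E_i$ be the event that at most $k$ nodes are selected and at least $h$ of them belong to unit $i$. At most $k/h$ of these events can occur together. So for some $i$,
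\[
\Pr_{\mu_0}[E_i]\leq\frac k{h\ell}\leq\frac13,
\qquad\text{whereas correctness gives}\qquad
\Pr_{\mu_i}[E_i]\geq\frac23 .
\]

Now give Alice and Bob inputs as in~(\ref{eq:input}). Alice builds the part of $G$ that comes from the odd half of unit $i$. Bob builds the rest, drawing the other units with sign $-1$. The graph has distribution $\mu_i$ if $\sigma=1$ and $\mu_0$ if $\sigma=-1$. They simulate the algorithm by exchanging the messages sent on the at most nine links between their parts. Alice then reports how many of her nodes are selected, and Bob accepts if $E_i$ holds.

This protocol uses $O((T+1)\log N)$ bits, and its two acceptance probabilities differ by at least $1/3$. By Lemma~\ref{lem:hyperbola}, $(T+1)\log N=\Omega(\log(1/\delta))=\Omega(K)$. From $n\geq16k$ and $n\geq N/k$ we get $n\geq4\sqrt N$, so by~(\ref{eq:K}) the ratio $K/\log N$ is large when $d_0$ is. Therefore $T=\Omega(K/\log N)$, and~(\ref{eq:K}) gives both theorems.\hfill$\Box$

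\section{\large Conclusions and Open Problems}

In the CONGEST model, finding the top HITS authority takes $Ng$ rounds in the worst case, up to a polylogarithmic factor. With no bound on the degree this is nearly $N^2$. The exponential delay found by Peserico and Pretto can be avoided by gathering the graph, but no message passing scheme improves substantially on that remedy in the worst case. On directed graphs this is so even if one only asks for a node whose score does not vanish. The theorems concern communication, and do not bound the running time of a single machine that already holds the graph.

Three questions remain. First, we have not optimized the logarithmic factors, and the exact order of the round complexity is open. Second, Theorem~\ref{thm:directed} matches the upper bound, up to such factors, only when $k/h$ is at most polylogarithmic. We do not know whether $N\frac hk$ is the right parameter for smaller $h$. Third, in Theorem~\ref{thm:directed} the wrong nodes have limit score zero, but in Theorem~\ref{thm:undirected} the top node leads by an exponentially small margin. It would be interesting to determine the complexity on connected undirected graphs when the top node is promised to lead by a constant factor.

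\end{document}
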